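\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Strong converse bounds for fully quantum sources]{Strong converse bounds for fully quantum sources:\\ distributed testing against independence and common randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributed testing against independence for an arbitrary finite-dimensional bipartite quantum state. Alice measures her half of $n$ copies and sends a classical message of limited rate to the tester, who holds the other half. The two may also share entanglement at a limited rate. For every positive communication rate, and every entanglement rate from zero to infinity, we prove that the Stein exponent does not depend on the type-I error threshold and equals a regularized information bottleneck function. The converse has an explicit second-order term $O(\sqrt n)$ and implies an exponential strong converse. We obtain the same type of bound for one-way distillation of common randomness from any such state, along the entire Devetak--Winter trade-off curve.

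The main tool is an operator form of reverse hypercontractivity. It holds for tensor powers of every finite-dimensional quantum channel, with entangled inputs and with quantum side information, and it leads to an image-size bound in which both the input and the output are quantum.
\end{abstract}

\maketitle

\section{Introduction}

A converse theorem is called \emph{strong} if its limit on the rates persists when the error probability is merely kept away from one. A model result of this kind in network information theory is the theorem of Ahlswede and Csisz\'ar on hypothesis testing with compressed data \cite{AC86}. For testing against independence, Liu, van Handel and Verd\'u \cite{LHV18} used reverse hypercontractivity to show that at blocklength $n$ the limit can be exceeded by at most $O(\sqrt n)$. The quantum theory was begun by Cheng, Datta and Rouz\'e \cite{CDR19}. They gave entropic formulas for the optimal exponent of general bipartite states at vanishing type-I error. Their strong converse, based on \cite{BDR18}, is restricted to classical-quantum states.

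The restriction is built into the method. Once the sender's classical string is fixed, the remote system is in a product state, and reverse hypercontractivity is applied to that product state. If the sender holds a quantum system, a collective measurement can steer the remote copies into an entangled state. In addition, the exponent becomes a regularized quantity, so the usual single-letterization step is unavailable. Here we overcome both difficulties for one sender with a classical message.

\subsection{Testing against independence with limited communication and entanglement}

Let $\rho_{XY}$ be a finite-dimensional state, and consider the hypotheses
\[
\mathsf H_0:\ \rho_{XY}^{\otimes n},\qquad\qquad \mathsf H_1:\ (\rho_X\otimes\rho_Y)^{\otimes n}.
\]
Alice holds $X^n$, and the tester, Charlie, holds $Y^n$. They also share a state $\Phi_{C'C}$ of their choice, independent of the source, with $C$ held by Charlie. Alice measures $X^nC'$ and sends the outcome $m\in\cM$. Charlie accepts $\mathsf H_0$ according to a test $0\le T_m\le\one$ on $Y^nC$. We write $\beta_{r,s}(n,\eps)$ for the infimum of the type-II error over all such protocols with type-I error at most $\eps$ and
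\[
\log|\cM|\le nr,\qquad \log|C|\le ns .
\]
Thus $s=0$ is the unassisted problem, and $s=\infty$ allows unlimited entanglement.

Let $A$ purify $X$, so that $Y$ is obtained from $A$ by a channel. Define
\begin{equation}\label{eq:theta}
\theta(r,s):=\sup\Big\{\tfrac1k I(MC;Y^k)\ :\ I(MC;A^k)\le kr,\ \ H(C|M)\le ks\Big\},
\end{equation}
where the supremum is over $k\in\mathbb N$ and over instruments on $X^k$ with classical output $M$ and quantum output $C$. Our results on this problem are the following.

\begin{itemize}
\item There is an explicit constant $K$, depending only on $\rho_X$ and $\rho_Y$, such that for all $n$, $r\in(0,\infty]$, $s\in[0,\infty]$ and $\eps\in(0,1)$,
\begin{equation}\label{eq:main}
-\frac1n\log\beta_{r,s}(n,\eps)\le\theta(r,s)+K\sqrt{\frac1n\log\frac1{1-\eps}}+\frac Kn\log\frac1{1-\eps}.
\end{equation}
Moreover, the left-hand side converges to $\theta(r,s)$ (Theorem~\ref{theo:main}). Above this exponent, the probability of correctly accepting $\mathsf H_0$ decays exponentially.
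\item The strong converse also holds for quantum messages, provided that either entanglement or forward classical communication is unlimited (Corollary~\ref{coro:qubits}). In particular, the entanglement-assisted formula of \cite{CDR19} is valid at every fixed $\eps\in(0,1)$.
\end{itemize}

\subsection{Reverse hypercontractivity, image sizes and common randomness}

The analytic input is Theorem~\ref{theo:rhc}. In its simplest form it says that, for every channel $\Lambda$ between finite-dimensional systems, every $0<T\le\one$ and every $t\in(0,1]$,
\begin{equation}\label{eq:rhcintro}
(\Lambda^\dagger)^{\otimes n}\Big(\Psi_t^{\otimes n}(T)^{-t/\pi}\Big)\le\Big((\Lambda^\dagger)^{\otimes n}(T)\Big)^{-1},
\end{equation}
where $\Psi_t$ is an unnormalized depolarizing map of strength $O(t)$ on the output. A negative moment of the smoothed test is thus controlled by the first moment of the original test. Since \eqref{eq:rhcintro} is an operator inequality, it applies to entangled inputs.

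From it we derive a fully quantum image-size bound (Theorem~\ref{theo:image}), the counterpart of those in \cite[Chapter 15]{CK11} and \cite{LHV18,CDR19}. This bound implies \eqref{eq:main}. It also gives a second-order strong converse for the one-way distillation of common randomness studied by Devetak and Winter \cite{DW04}, for every finite-dimensional bipartite state (Theorem~\ref{theo:cr}).

Two recent developments are closest to our proofs. The first is the strong converse for point-to-point channel capacities \cite{KBK26,CT26,BT26}. From Beigi and Tomamichel \cite{BT26} we take the ideas of exploiting the product structure of the Stinespring image projector and of passing to eigenvectors of the pulled-back test. They approximate the projector by polynomials, whereas we use complex interpolation. The second is the theorem that correlations between copies do not lower the entanglement cost \cite{Sch26,MRS26,WBK26,LLR26}, together with the resulting strong converse for entanglement dilution \cite{Sch26,WBK26}. Classical communication is free in that problem. Proposition~\ref{prop:corr} adapts the perturbative idea of \cite{WBK26,LLR26} to a setting where communication and assistance are both charged.

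\medskip
\textbf{Layout of the paper:} Section~\ref{sec:notation} fixes notation. Section~\ref{sec:stein} proves that $\theta$ is achievable and gives its dual description. Section~\ref{sec:sc} contains the reverse hypercontractivity inequality and the converse theorems. Section~\ref{sec:concl} lists the questions that remain open. Proposition~\ref{prop:corr} is proved in Appendix~\ref{app:corr}.

\section{Notations and Definitions}\label{sec:notation}

All systems are finite-dimensional, all alphabets are finite, and logarithms are natural. We write $|B|$ or $d_B$ for the dimension of $B$, and $\|\cdot\|$ for the operator norm. The symbols $H$, $I$ and $D$ denote the von Neumann entropy, the mutual information and the relative entropy. Identity factors are often omitted.

We restrict $X$ and $Y$ to the supports of $\rho_X$ and $\rho_Y$, and set
\[
\eta:=\|\rho_X^{-1}\|,\qquad \gamma:=d_Y\|\rho_Y^{-1}\|,\qquad L:=2\eta\log d_X,\qquad K:=5L+2\gamma .
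\]
If $d_X=1$, the source is a product state and our coding theorems are elementary, so we assume $d_X\ge2$. Then $\eta\geq2$, and consequently
\begin{equation}\label{eq:consts}
1+\pi\le 2L,\qquad \log\eta\le L/3 .
\end{equation}

Fix an eigenbasis $\{|x\rangle\}$ of $\rho_X$. Let $A$ be a copy of $X$, and let $\rho$ be the copy of $\rho_X$ on $A$. For an operator $Z$ on $A^n$, put $|Z\rangle:=(\one\otimes Z)\sum_{x^n}|x^n\rangle|x^n\rangle$. If $\sigma$ is a state, then $|\sqrt\sigma\rangle$ purifies $\sigma$, and its marginal on $X^n$ is the transpose of $\sigma$. Let $\psi_{XA}:=|\sqrt\rho\rangle\langle\sqrt\rho|$. There is an isometry $V:A\to YR$ such that
\[
\rho_{XY}=(\mathrm{id}\otimes\Lambda)(\psi_{XA}),\qquad \Lambda(\cdot):=\Tr_R[V\cdot V^\dagger].
\]
A state involving $A^n$ induces, through $\Lambda^{\otimes n}$, a state involving $Y^n$, which we denote by the same letter. For an operator $T$ on $Y^nC$ we write
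\[
V_n:=V^{\otimes n},\qquad \widehat T:=V_n^\dagger(T\otimes\one_{R^n})V_n .
\]
A \emph{test} is an operator $0\le T\le\one$. A test on $Y^nC$ has \emph{size at most $b$} if $\Tr_{Y^n}[\rho_Y^{\otimes n}T]\le b\,\one_C$. Equivalently, it accepts $\rho_Y^{\otimes n}\otimes\sigma_C$ with probability at most $b$ for every state $\sigma_C$.

Applied to $\psi^{\otimes n}\otimes\Phi$, Alice's measurement leaves subnormalized states $\omega_m$ on $A^nC$, with $\sum_m\omega_m=\rho^{\otimes n}\otimes\Phi_C$. If $\Phi$ is pure, every such decomposition arises from a measurement. The probabilities of accepting under $\mathsf H_0$ and $\mathsf H_1$ are, respectively,
\begin{equation}\label{eq:Pbeta}
P=\sum_m\Tr[\omega_m\widehat T_m],\qquad \beta=\sum_m\Tr\big[(\rho_Y^{\otimes n}\otimes\Tr_{A^n}\omega_m)\,T_m\big].
\end{equation}

We use two standard inequalities. For states $\omega,\sigma$ and any $S>0$ \cite{Pet88},
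\begin{equation}\label{eq:var}
D(\omega\|\sigma)\ge\Tr[\omega\log S]-\log\Tr[\sigma S].
\end{equation}
If $\frac12\|\omega_{BU}-\omega'_{BU}\|_1\le\delta\le1$, then, with $h_2$ the binary entropy \cite{Win16},
\begin{equation}\label{eq:afw}
|H(B|U)_\omega-H(B|U)_{\omega'}|\le g_{d_B}(\delta):=2\delta\log d_B+(1+\delta)\,h_2\Big(\frac\delta{1+\delta}\Big).
\end{equation}

\section{The Stein exponent with limited communication and entanglement}\label{sec:stein}

\subsection{The entropic formula and its achievability}

An \emph{extension of length $n$} is a state $\omega_{MCA^n}$ in which $M$ is classical. We abbreviate $U:=MC$. The extension is \emph{admissible} if $\omega_{A^n}=\rho^{\otimes n}$. The admissible extensions are exactly the states obtained from $\psi^{\otimes n}$ by an instrument on $X^n$, so they are the states appearing in \eqref{eq:theta}. Define
\[
\Theta(\lambda,\nu):=\sup_{r,s\geq0}\{\theta(r,s)-\lambda r-\nu s\}
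=\sup_{k,\ \omega\text{ admissible}}\frac1k\Big(I(U;Y^k)-\lambda I(U;A^k)-\nu H(C|M)\Big).
\]

\begin{lemm}\label{lemm:dual}
The function $\theta$ is concave and nondecreasing on $[0,\infty)^2$, and there it satisfies
\[
\theta(r,s)=\inf_{0<\lambda\le1,\ \nu\ge0}\{\Theta(\lambda,\nu)+\lambda r+\nu s\}.
\]
\end{lemm}

\begin{proof}
Monotonicity is clear. Two admissible extensions can be brought to a common length by taking tensor powers, and then mixed with a flag recorded in $M$. This proves concavity. Data processing gives $0\le\theta(r,s)\le r$. The bound $I(C;Y^k|M)\le2H(C|M)$ gives $\theta(r,s)\le\theta(r,0)+2s$. Hence $\theta$ is upper semicontinuous also on the boundary of the quadrant, and by the Fenchel--Moreau theorem the formula holds with the infimum over all real $\lambda,\nu$.

If $\lambda$ or $\nu$ is negative, then $\Theta=\infty$. If $\lambda\ge1$ and $\nu\geq0$, then $\Theta=0$, so values $\lambda>1$ are not needed. The value $\lambda=0$ can be omitted because $\Theta$ is nonincreasing in $\lambda$.
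\end{proof}

The direct part uses Winter's measurement compression theorem \cite{Win04} in the following form. Let $\sigma=\sum_j\sigma_j$ be a decomposition of a state into positive operators, and let $\chi$ be the Holevo information of the corresponding ensemble. Then for each $N$ there is a random decomposition $\sigma^{\otimes N}=\sum_{j^N}\widetilde\sigma_{j^N}$, each realization of which has at most $\e^{N\chi+o(N)}$ nonzero terms, such that
\begin{equation}\label{eq:mc}
\sum_{j^N}\big\|\mathbb E\,\widetilde\sigma_{j^N}-\sigma_{j_1}\otimes\dots\otimes\sigma_{j_N}\big\|_1\longrightarrow0 .
\end{equation}

\begin{theo}[Achievability]\label{theo:ach}
For $r\in(0,\infty]$, $s\in[0,\infty]$ and $\eps\in(0,1)$,
\[
\liminf_{n\to\infty}-\tfrac1n\log\beta_{r,s}(n,\eps)\ge\theta(r,s).
\]
\end{theo}

\begin{proof}
It suffices to treat finite $r$ and $s$. Fix $\delta\in(0,1)$. By concavity, there is an admissible $\omega$ of some length $k$ such that
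\[
I(U;A^k)\le(1-\delta)kr,\qquad H(C|M)\le(1-\delta)ks,\qquad I(U;Y^k)>k\big((1-\delta)\theta(r,s)-\delta\big).
\]

\noindent\textbf{Step 1.} We may assume, keeping the last inequality, that
\begin{equation}\label{eq:flat}
\log|C|\le ks,\qquad \chi:=I(U;A^k)+\log|C|-H(C|M)<kr .
\end{equation}
If $s=0$, then $C$ is pure given $M$ and can be discarded. Otherwise, take $\omega^{\otimes N}$ and compress $C^N$ into its typical subspace conditional on $M^N$. The new system has logarithmic dimension $NH(C|M)+o(N)$, and the new extension is admissible. Up to an isometry controlled by $M^N$, it is within trace distance $o(1)$ of $\omega^{\otimes N}$. By \eqref{eq:afw}, its three entropic quantities are $N$ times the old ones, up to $o(N)$. For large $N$ we use it in place of $\omega$.

\smallskip\noindent\textbf{Step 2.} Let $p_m$ be the law of $M$, let $\omega^m$ be the conditional states on $A^kC$, and let $W_g$ be the $|C|^2$ Weyl unitaries on $C$. Then
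\[
\rho^{\otimes k}\otimes\frac{\one_C}{|C|}=\sum_{m,g}\frac{p_m}{|C|^2}\,W_g\,\omega^m\,W_g^\dagger,
\]
and this ensemble has Holevo information $\chi$. Alice and Charlie share $N$ maximally entangled states of rank $|C|$, and Alice implements the decomposition in \eqref{eq:mc}. By \eqref{eq:flat}, both rate constraints hold for large $N$. After Charlie undoes the Weyl unitaries, his state under $\mathsf H_0$, averaged over the random decomposition, is within $o(1)$ of $\omega_{UY^k}^{\otimes N}$.

\smallskip\noindent\textbf{Step 3.} Let $\Pi_U,\Pi_Y,\Pi_{UY}$ be the entropy-typical projectors of width $\delta$ for this state and its marginals. The test $T:=\Pi_U\Pi_Y\Pi_{UY}\Pi_Y\Pi_U$ accepts the state with probability tending to one. Since $\Pi_{UY}\le\e^{N(H(UY^k)+\delta)}\omega_{UY^k}^{\otimes N}$, we also have
\[
\Tr_{Y^{kN}}[\rho_Y^{\otimes kN}T]\le\e^{-N(H(Y^k)-H(UY^k)-2\delta)}\,\Pi_U\omega_U^{\otimes N}\Pi_U\le\e^{-N(I(U;Y^k)-3\delta)}\,\one .
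\]
This bounds the type-II error for every realization of the random decomposition. Fix a realization whose type-I error is at most the average. For a general blocklength, ignore the fewer than $k$ leftover copies. Letting $\delta\to0$ finishes the proof.
\end{proof}

\subsection{Correlated inputs}

The converse will produce states on $A^nC$ whose marginal on $A^n$ may be far from $\rho^{\otimes n}$. To handle them, fix $\lambda\in(0,1]$ and $\nu\ge0$, and define for an arbitrary extension
\[
J(\omega):=D\big(\omega_{UY^n}\big\|\omega_U\otimes\rho_Y^{\otimes n}\big)+\lambda H(A^n|U)_\omega-\nu H(C|M)_\omega .
\]
The next result takes the place of single-letterization.

\begin{prop}\label{prop:corr}
For $\lambda\in(0,1]$ and $\nu\geq0$, there is an operator $h$ on $A$ with
\[
0\le h\le L\one,\qquad \Tr[\rho h]=\Theta(\lambda,\nu)+\lambda H(\rho),
\]
such that $J(\omega)\le\Tr[\omega\, h_n]$ for every $n$ and every extension $\omega$ of length $n$. Here $h_n:=\sum_{i=1}^nh_{A_i}$.
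\end{prop}

The proof is given in Appendix~\ref{app:corr}.

\section{Second order converses via operator reverse hypercontractivity}\label{sec:sc}

In the smoothing method of \cite{LHV18}, a slightly noisy version $S$ of the test is inserted in \eqref{eq:var}. The noise must increase the acceptance probability under $\mathsf H_1$ only moderately, while making $\log S$ not too negative on average under $\mathsf H_0$. We first show that this can be done for every quantum channel.

\subsection{Reverse hypercontractivity for an arbitrary channel}

For $t>0$, define a completely positive map on $Y$ by
\[
\Psi_t(T):=(1+t)\big(T+t\,d_Y\Tr[T]\,\one_Y\big).
\]
It acts as the identity on all other systems.

\begin{theo}[Operator reverse hypercontractivity]\label{theo:rhc}
Let $V:A\to YR$ be any isometry, $T$ a test on $Y^nC$, and $t\in(0,1]$. For every unitary $w$ on $A$ with $\|w-\one\|\le t$,
\begin{equation}\label{eq:rhc}
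V_n\,(w^\dagger)^{\otimes n}\,\widehat T\,w^{\otimes n}\,V_n^\dagger\ \le\ \Psi_t^{\otimes n}(T)^{t/\pi}\otimes\one_{R^n}.
\end{equation}
\end{theo}

\begin{proof}
\textbf{Step 1.} Let $u=\one+G$ act on $YR$, with $\|G\|\le t$. Let $Z\ge0$ act on $Y$ and on further systems other than $R$. Averaging over the Weyl unitaries gives $Z\le d_Y\one_Y\otimes\Tr_YZ$, and hence $G^\dagger ZG\le t^2d_Y\one_{YR}\otimes\Tr_YZ$. Therefore
\[
u^\dagger Zu\le(1+t)Z+(1+t^{-1})G^\dagger ZG\le\Psi_t(Z).
\]
Applying this to one site after another, we obtain
\begin{equation}\label{eq:dom}
(u^\dagger)^{\otimes n}\,T\,u^{\otimes n}\le\Psi_t^{\otimes n}(T)\qquad\text{whenever }\|u-\one\|\le t .
\end{equation}

\smallskip\noindent\textbf{Step 2.} Put $\vartheta:=t/\pi$. On the strip $0\le\operatorname{Re}\zeta\le1$ define
\[
z(\zeta):=\frac{\sin(\pi(\zeta-\vartheta)/2)}{\sin(\pi(\zeta+\vartheta)/2)},\qquad
u(\zeta):=VwV^\dagger+z(\zeta)\,(\one-VV^\dagger).
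\]
The function $z$ is bounded and analytic on the strip, and $z(\vartheta)=0$. On the line $\operatorname{Re}\zeta=0$ we have $|z|=1$, so $u(\zeta)$ is unitary. At $\zeta=1+2iy/\pi$ with $y$ real,
\[
z(\zeta)=\frac{\cos(t/2-iy)}{\cos(t/2+iy)}=\exp\big(2i\arctan(\tan(t/2)\tanh y)\big).
\]
Thus $|z(\zeta)-1|\le t$ on the line $\operatorname{Re}\zeta=1$. Since $u(\zeta)$ is block diagonal, also $\|u(\zeta)-\one\|\le t$ there.

\smallskip\noindent\textbf{Step 3.} Let $S:=\Psi_t^{\otimes n}(T)+c\one$ with $c>0$, and consider the bounded analytic function
\[
F(\zeta):=T^{1/2}\,u(\zeta)^{\otimes n}\,S^{-\zeta/2}.
\]
On $\operatorname{Re}\zeta=0$ it is a contraction, because $T\le\one$. On $\operatorname{Re}\zeta=1$ it is a contraction by \eqref{eq:dom}. The three-lines theorem, applied to its matrix elements, gives $\|F(\vartheta)\|\le1$. This means that $(u(\vartheta)^\dagger)^{\otimes n}\,T\,u(\vartheta)^{\otimes n}\le S^\vartheta$. As $u(\vartheta)=VwV^\dagger$, letting $c\to0$ proves \eqref{eq:rhc}.
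\end{proof}

\begin{remark}
For $T>0$ and $w=\one$, inequality \eqref{eq:rhc} says that $\Psi_t^{\otimes n}(T)^{-t/2\pi}\,V_n\,\widehat T^{1/2}$ is a contraction. This is equivalent to \eqref{eq:rhcintro}.
\end{remark}

\subsection{A fully quantum image-size bound}

Throughout this subsection, $\lambda\in(0,1]$ and $\nu\ge0$ are fixed, and $h$ is the operator of Proposition~\ref{prop:corr}. The eigenspaces of $h_n$ play the role of type classes. We first bound the dimension of a subspace of one such class that is accepted by a small test.

\begin{prop}\label{prop:type}
Let $T$ be a test on $Y^nC$ of size at most $b$. Let $\cV\neq\{0\}$ be a subspace of $A^nC$ on which $h_n$ equals the scalar $E$. Suppose that $\langle v|\widehat T|v\rangle\ge\delta>0$ for all unit vectors $v\in\cV$. Then for every $t\in(0,1]$,
\[
\log\frac1b+\lambda\log\frac{\dim\cV}{|C|}\le E+\nu\log|C|+2\gamma tn+\frac{\pi+2L}{t}\log\frac\e\delta .
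\]
\end{prop}

\begin{proof}
The eigenvectors of $\widehat T$ need not have $h_n$ close to $E$. We therefore first apply a smooth spectral filter, in the spirit of \cite{SBT17}.

\smallskip\noindent\textbf{Step 1.} Put $q:=\lfloor\log(\e/\delta)\rfloor$ and $a:=t/(qL)$. Note that $q\ge\max\{1,\log(1/\delta)\}$. Let $y$ be a sum of $q$ independent random variables, each uniform on $[-a,a]$, and set
\[
F:=\mathbb E\,\e^{iy(h_n-E)}=\Big(\frac{\sin(a(h_n-E))}{a(h_n-E)}\Big)^q,\qquad B:=F\,\widehat T\,F .
\]
For $W:=\e^{iy(h_n-E)}$ we have $\mathbb E[(W-F)^\dagger\widehat T(W-F)]\ge0$, so that $B\le\mathbb E[\e^{-iyh_n}\widehat T\e^{iyh_n}]$. Since $\|\e^{iyh}-\one\|\le|y|L\le t$, Theorem~\ref{theo:rhc} gives
\begin{equation}\label{eq:BS}
V_nBV_n^\dagger\le S^{t/\pi},\qquad\text{where } S:=\Psi_t^{\otimes n}(T)+c\one,\quad c>0 .
\end{equation}

\smallskip\noindent\textbf{Step 2.} Let $u$ be a unit eigenvector of $B$ with eigenvalue $\delta_u\ge\delta$. By \eqref{eq:BS}, $\delta\,V_n|u\rangle\langle u|V_n^\dagger\le S^{t/\pi}$, that is, $\langle u|V_n^\dagger S^{-t/\pi}V_n|u\rangle\le1/\delta$. Jensen's inequality yields
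\begin{equation}\label{eq:logS}
\langle u|V_n^\dagger(\log S)V_n|u\rangle\ge-\frac\pi t\log\frac1\delta .
\end{equation}
Next, $u=Fv$ with $v:=\widehat TFu/\delta_u$, and $\widehat T^2\le\widehat T$ gives $\|v\|^2\le1/\delta$. Since $\|(h_n-E)^qF\|\le a^{-q}$, another application of Jensen's inequality gives
\begin{equation}\label{eq:energy}
|\langle u|(h_n-E)|u\rangle|\le\|(h_n-E)^qu\|^{1/q}\le\frac{\delta^{-1/(2q)}}{a}\le\frac{2L}t\log\frac\e\delta .
\end{equation}

\smallskip\noindent\textbf{Step 3.} The operator $F$ is the identity on $\cV$. By the min-max principle, $B$ therefore has at least $\dim\cV$ eigenvalues that are at least $\delta$. Let $\omega_{CA^n}$ be the maximally mixed state on the span of the corresponding eigenvectors. Then
\[
H(A^n|C)_\omega\ge\log\frac{\dim\cV}{|C|},\qquad H(C)_\omega\le\log|C| .
\]
The map $\Psi_t$ is self-adjoint, and $\Psi_t(\rho_Y)\le(1+t)(1+\gamma t)\rho_Y\le\e^{2\gamma t}\rho_Y$. Hence
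\[
\Tr[(\rho_Y^{\otimes n}\otimes\omega_C)S]\le b\,\e^{2\gamma tn}+c .
\]
Combining these bounds with \eqref{eq:var} and \eqref{eq:logS}, and letting $c\to0$, we get
\[
J(\omega)\ge\log\frac1b-2\gamma tn-\frac\pi t\log\frac1\delta+\lambda\log\frac{\dim\cV}{|C|}-\nu\log|C| .
\]
On the other hand, $J(\omega)\le E+\frac{2L}t\log\frac\e\delta$ by Proposition~\ref{prop:corr} and \eqref{eq:energy}. The claim follows.
\end{proof}

\begin{theo}[Fully quantum image-size bound]\label{theo:image}
Let $\tau$ be a state on $C$, and let $\omega_j\ge0$ be finitely many operators on $A^nC$ with $\sum_j\omega_j\le\rho^{\otimes n}\otimes\tau$. Let $T_j$ be tests on $Y^nC$ of size at most $b_j$. Suppose that $P:=\sum_j\Tr[\omega_j\widehat T_j]>0$, and put $\ell:=\log(1/P)$. Then for all $\lambda\in(0,1]$ and $\nu\ge0$,
\[
-\lambda\log\sum_jb_j^{1/\lambda}\le n\Theta(\lambda,\nu)+\nu\log|C|+K\sqrt{n\ell}+4L\ell .
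\]
\end{theo}

\begin{proof}
\textbf{Step 1.} We select a type class. Let $x:=\sqrt{n\log(4/\sqrt P)}$, and define the spectral projectors
\[
\Pi_1:=\big\{\rho^{\otimes n}\le\e^{-nH(\rho)+x\log\eta}\big\},\qquad \Pi_2:=\big\{h_n\le n\Tr[\rho h]+xL\big\}.
\]
By Hoeffding's inequality, $\Tr[\rho^{\otimes n}(\one-\Pi_i)]\le\e^{-2x^2/n}=P/16$ for $i=1,2$. Consider the seminorm
\[
\|G\|_*:=\Big(\sum_j\Tr[\omega_j\,G^\dagger\,\widehat T_j\,G]\Big)^{1/2}\le\Big(\Tr[(\rho^{\otimes n}\otimes\tau)\,G^\dagger G]\Big)^{1/2}.
\]
We have $\|\one\|_*=\sqrt P$ and $\one-\Pi_2\Pi_1=(\one-\Pi_2)+\Pi_2(\one-\Pi_1)$. Hence $\|\Pi_2\Pi_1\|_*\ge\sqrt P/2$.

Let $\mathsf n$ be the number of pairs consisting of an eigenvalue of $h_n$ and an eigenvalue of $\tau$, counted without multiplicity. The projector $\Pi_2\otimes\one_C$ is a sum of at most $\mathsf n$ joint eigenprojectors. By the triangle inequality, one of them, $Q=Q_E\otimes Q_0$, satisfies
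\[
\|Q\Pi_1\|_*^2\ge2\delta,\qquad\text{where }\delta:=\frac P{8\mathsf n^2}.
\]
Its eigenvalue for $h_n$ is some $E\le n\Tr[\rho h]+xL$. Let $C_0$ be the range of $Q_0$. The corresponding eigenvalue of $\tau$ is at most $1/|C_0|$.

\smallskip\noindent\textbf{Step 2.} The operators $\omega_j':=Q\Pi_1\omega_j\Pi_1Q$ have total trace at most one, and
\[
\omega_j'\le\frac{\e^{-nH(\rho)+x\log\eta}}{|C_0|}\,Q .
\]
Let $\cV_j$ be spanned by the eigenvectors of $Q\widehat T_jQ$ with eigenvalue at least $\delta$. Splitting each trace along $\cV_j$ and its orthogonal complement, we find
\[
2\delta\le\sum_j\Tr[\omega_j'\widehat T_j]\le\delta+\e^{-nH(\rho)+x\log\eta}\sum_j\frac{\dim\cV_j}{|C_0|}.
\]
The test $Q_0T_jQ_0$ on $Y^nC_0$ has size at most $b_j$. Proposition~\ref{prop:type} therefore gives
\[
\frac{\dim\cV_j}{|C_0|}\le b_j^{1/\lambda}\exp\Big[\frac1\lambda\Big(E+\nu\log|C|+2\gamma tn+\frac{\pi+2L}t\log\frac\e\delta\Big)\Big].
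\]
Insert this bound, take logarithms, and use $\Tr[\rho h]=\Theta(\lambda,\nu)+\lambda H(\rho)$. With \eqref{eq:consts} and $\lambda,t\le1$, we arrive at
\begin{equation}\label{eq:pre}
-\lambda\log\sum_jb_j^{1/\lambda}\le n\Theta(\lambda,\nu)+\nu\log|C|+\frac43Lx+2\gamma tn+\frac{4L}t\log\frac{8\e\,\mathsf n^2}P .
\end{equation}

\smallskip\noindent\textbf{Step 3.} Apply \eqref{eq:pre} to the $N$-fold tensor products of the $\omega_j$ and of the $T_j$. The blocklength becomes $nN$, while $P$, $|C|$ and $\sum_jb_j^{1/\lambda}$ are raised to the power $N$. The number $\mathsf n$ becomes at most $(nN+1)^{d_X}(N+1)^{|C|}$. Dividing by $N$ and letting $N\to\infty$ gives
\[
-\lambda\log\sum_jb_j^{1/\lambda}\le n\Theta(\lambda,\nu)+\nu\log|C|+L\sqrt{n\ell}+2\gamma tn+\frac{4L\ell}t .
\]
Choose $t=\min\{1,\sqrt{\ell/n}\}$, or let $t\to0$ if $\ell=0$.
\end{proof}

\subsection{Distributed testing against independence}

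\begin{theo}[Strong converse bound for the Stein exponent]\label{theo:main}
Let $\rho_{XY}$ be a finite-dimensional state, $r\in(0,\infty]$, $s\in[0,\infty]$ and $\eps\in(0,1)$. Then \eqref{eq:main} holds for every $n$, and
\[
\lim_{n\to\infty}-\tfrac1n\log\beta_{r,s}(n,\eps)=\theta(r,s).
\]
Furthermore, let $0<\delta\le2K$. A protocol with rates $(r,s)$ and type-II error at most $\e^{-n(\theta(r,s)+\delta)}$ accepts $\mathsf H_0$, when $\mathsf H_0$ is true, with probability at most $\e^{-n\delta^2/(4K^2)}$.
\end{theo}

\begin{proof}
Consider a protocol with $P>0$, in the notation of \eqref{eq:Pbeta}. Then $\beta>0$, since $\rho_X\otimes\rho_Y$ has full rank.

\smallskip\noindent\textbf{Step 1.} We expurgate the tests. Put $b:=4\beta/P$. Let $Q_m$ be the spectral projector of $\Tr_{Y^n}[\rho_Y^{\otimes n}T_m]$ for the interval $[0,b]$. It acts on $C$, and $T_m':=Q_mT_mQ_m$ has size at most $b$. Markov's inequality gives $\sum_m\Tr[\omega_m(\one-Q_m)]\le\beta/b=P/4$. By the triangle inequality for the Hilbert--Schmidt norm,
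\[
\Big(\sum_m\Tr[\omega_m\widehat{T_m'}]\Big)^{1/2}\ge\sqrt P-\sqrt{P/4}=\sqrt{P/4}.
\]

\smallskip\noindent\textbf{Step 2.} Theorem~\ref{theo:image}, applied to the tests $T'_m$, yields
\[
\log\frac1\beta\le n\Theta(\lambda,\nu)+\lambda\log|\cM|+\nu\log|C|+K\sqrt{n\log\frac4P}+(4L+1)\log\frac4P .
\]
We optimize over $\lambda$ and $\nu$ by Lemma~\ref{lemm:dual}, and use the monotonicity of $\theta$ and $4L+1\le K$. This gives
\[
\log\frac1\beta\le n\theta(r,s)+K\sqrt{n\log\frac4P}+K\log\frac4P .
\]

\smallskip\noindent\textbf{Step 3.} Run $N$ independent copies of the protocol, and accept if all of them accept. The rates are unchanged, and $(P,\beta)$ becomes $(P^N,\beta^N)$. Applying the last bound, dividing by $N$ and letting $N\to\infty$ replaces $4/P$ by $1/P$. This proves \eqref{eq:main}, and the limit follows from Theorem~\ref{theo:ach}.

Finally, if $\log(1/P)<n\delta^2/(4K^2)$, the same bound gives $\log(1/\beta)<n(\theta(r,s)+\delta)$. This proves the last assertion.
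\end{proof}

\begin{coro}[Quantum messages]\label{coro:qubits}
Suppose that Alice may send a quantum system of dimension at most $\e^{nq}$, where $q>0$.
\begin{itemize}
\item[(a)] With unlimited entanglement and no other communication, the Stein exponent for every $\eps\in(0,1)$ is
\[
\theta(2q,\infty)=\sup\{I(U;Y):\ \mathcal N^{X\to U}\text{ a quantum channel},\ I(U;A)\le2q\}.
\]
\item[(b)] With unlimited forward classical communication and no prior entanglement, it is $\theta(\infty,q)$ for every $\eps\in(0,1)$.
\end{itemize}
In both cases the second-order bound \eqref{eq:main} holds.
\end{coro}

\begin{proof}
In case (a), teleportation and superdense coding identify the model with $(r,s)=(2q,\infty)$. The one-copy formula is the additivity of the quantum information bottleneck, see \cite{DHW18} and \cite[Lemma 6]{CDR19}. In case (b), Alice can use her quantum message to distribute $C$, and conversely the message can be teleported. This is the model $(r,s)=(\infty,q)$.
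\end{proof}

\begin{remark}
The strong converse of \cite[Theorem 10]{CDR19} concerns classical-quantum states and $s=0$. For general states the regularization in \eqref{eq:theta} is needed. If $s=0$ and $r\ge H(\rho_X)$, the communication constraint is void, and the Koashi--Winter identity \cite{KW04} gives $\theta(r,0)=H(\rho_Y)-E_C(Y{:}R)$. Here $E_C$ is the regularized entanglement of formation of $V\rho V^\dagger$, and entanglement of formation is not additive \cite{Sho04,Has09}.
\end{remark}

\subsection{One-way distillation of common randomness}

In this task Alice and Bob share $\rho_{XY}^{\otimes n}$ and nothing else. Alice measures $X^n$, obtains $(Z,M)\in\cZ\times\cM$, and sends $M$. On receiving $m$, Bob measures $Y^n$ with a POVM $\{T_{z|m}\}_{z\in\cZ}$ and obtains $Z'$. The error $\eps$ is the total variation distance between the law of $(Z,Z')$ and the uniform law on the diagonal, so that
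\begin{equation}\label{eq:overlap}
1-\eps=\sum_z\min\big\{\Pr[Z=Z'=z],\,1/|\cZ|\big\}.
\end{equation}
Devetak and Winter \cite{DW04} determined the trade-off between randomness and communication at vanishing error. We show that it is the same at every error below one.

\begin{theo}[Strong converse bound for common randomness]\label{theo:cr}
Let $\rho_{XY}$ be a finite-dimensional state. Every protocol with $\log|\cZ|=n\kappa$ and error $\eps<1$ satisfies
\[
\frac1n\log|\cM|\ge\kappa-\theta(\kappa,0)-K\sqrt{\frac1n\log\frac2{1-\eps}}-\frac Kn\log\frac2{1-\eps}.
\]
Conversely, for $\kappa>0$, every communication rate above $\kappa-\theta(\kappa,0)$ allows common randomness of rate $\kappa$ to be generated with vanishing error.
\end{theo}

\begin{proof}
Put $\ell:=\log\frac2{1-\eps}$, $b_{zm}:=\Tr[\rho_Y^{\otimes n}T_{z|m}]$ and $b:=\e^{\ell}|\cM|/|\cZ|$. Call $z$ \emph{heavy} if $b_{zm}>b$ for some $m$. Since $\sum_{z,m}b_{zm}=|\cM|$, at most $\e^{-\ell}|\cZ|$ values are heavy. They contribute at most $(1-\eps)/2$ to \eqref{eq:overlap}.

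The probability that $Z=Z'$ and $Z$ is not heavy is therefore at least $\e^{-\ell}$. Over the pairs $(z,m)$ with $z$ not heavy, we have $\sum b_{zm}^{1/\lambda}\le b^{1/\lambda-1}|\cM|$. Theorem~\ref{theo:image}, applied to these pairs with $|C|=1$, gives
\[
(1-\lambda)(n\kappa-\ell)-\log|\cM|\le n\Theta(\lambda,\nu)+K\sqrt{n\ell}+4L\ell .
\]
The first claim follows from Lemma~\ref{lemm:dual}.

The second claim is due to \cite{DW04}; we recall the argument in our notation. Fix $\delta>0$. By Theorem~\ref{theo:ach} and data processing, for large $k$ there is a measurement of $X^k$ whose outcome $W$ has $H(W)\le k\kappa$ and $I(W;Y^k)\ge k(\theta(\kappa,0)-\delta)$. Alice repeats it on many blocks and conveys the outcomes to Bob at rate $H(W|Y^k)+\delta$ per block \cite{DW03}. Both extract nearly uniform randomness from them at rate $(H(W)-\delta)_+$. Alice then generates the missing randomness and sends it. The total cost per block is at most $k\kappa-I(W;Y^k)+2\delta$.
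\end{proof}

\section{Conclusions}\label{sec:concl}

We have proved second-order strong converse bounds for testing against independence, with a classical message and any rate of entanglement assistance, and for one-way distillation of common randomness. Both hold for all finite-dimensional bipartite states. The proofs combine an operator reverse hypercontractivity inequality with a bound that controls the regularized exponent on correlated inputs.

Three extensions are not settled here. The first is a quantum message sent without entanglement and without a classical channel. The second is a general alternative hypothesis, for which we have no substitute for the notion of size of a test. The third is a rate constraint on both $X^n$ and $Y^n$. We also do not determine the exact second-order term, since our achievability results are first-order statements.

\appendix

\section{Proof of Proposition~\ref{prop:corr}}\label{app:corr}

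For an extension $\omega$ of length $n$, put $\bar\omega:=\frac1n\sum_i\omega_{A_i}$. Then
\[
J(\omega)=-n\Tr[\Lambda(\bar\omega)\log\rho_Y]-H(Y^n|U)+\lambda H(A^n|U)-\nu H(C|M).
\]
Thus $J$ is additive under tensor products, and affine under mixtures whose label is recorded in $M$. It is nonnegative when $U$ is trivial. By the definition of $\Theta$, the supremum of $J(\omega)/n$ over admissible extensions is
\[
j_0:=\Theta(\lambda,\nu)+\lambda H(\rho).
\]

We need a continuity bound that is uniform in the blocklength. The telescoping argument is that of Leung and Smith \cite{LS09}.

\begin{lemm}\label{lemm:cont}
Let $\mu_{XB}$ and $\mu'_{XB}$ be states with $\mu_X=\mu'_X$ and $\frac12\|\mu-\mu'\|_1\le\delta\le1$. For any channel $X^k\to U$, the values of $H(B^k|U)$ on the inputs $\mu^{\otimes k}$ and $\mu'^{\otimes k}$ differ by at most $k\,g_{d_B}(\delta)$.
\end{lemm}

\begin{proof}
Replace $\mu$ by $\mu'$ one position at a time. At position $j$, write $H(B^k|U)=H(B_{\ne j}|U)+H(B_j|B_{\ne j}U)$. The first term does not change, because $\mu_X=\mu_X'$. The second changes by at most $g_{d_B}(\delta)$, by \eqref{eq:afw}.
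\end{proof}

\begin{lemm}\label{lemm:corr}
Every extension of length $n$ with $\bar\omega=\rho$ satisfies $J(\omega)\le nj_0$.
\end{lemm}

\begin{proof}
As in \cite{WBK26,LLR26}, we insert a small fraction $p$ of correlated blocks. Their contribution is linear in $p$, while the damage to the other blocks is of smaller order. After a uniformly random cyclic shift recorded in $M$, we may assume that $\omega_{A_i}=\rho$ for every $i$.

\smallskip\noindent\textbf{Step 1.} For small $p>0$, the operator
\[
\sigma_p:=\frac{\rho^{\otimes n}-p\,\omega_{A^n}}{1-p}
\]
is a state with all one-site marginals equal to $\rho$. Let $\varphi$ be the pure state $|\sqrt{\sigma_p}\rangle$ on $X^nA^n$, and let $\mu_i$ be its marginal on $X_iA_i$. The marginal of $\mu_i$ on $X_i$ is exactly $\rho_X$. We claim that
\begin{equation}\label{eq:p2}
\delta_p:=\max_i\tfrac12\|\mu_i-\psi\|_1=O(p^2).
\end{equation}
Since $\rho>0$, we can expand $\sqrt{\sigma_p}=\sqrt\rho^{\,\otimes n}+pZ+O(p^2)$, where
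\[
\sqrt\rho^{\,\otimes n}Z+Z\sqrt\rho^{\,\otimes n}=\rho^{\otimes n}-\omega_{A^n}.
\]
Put $Z_i:=\Tr_{A_{\ne i}}[(\one_{A_i}\otimes\sqrt\rho^{\,\otimes(n-1)})Z]$. The term of order $p$ in $\mu_i$ is $|Z_i\rangle\langle\sqrt\rho|+|\sqrt\rho\rangle\langle Z_i|$. Tracing the last display over $A_{\ne i}$ gives $\sqrt\rho\,Z_i+Z_i\sqrt\rho=0$. Hence $Z_i=0$, which proves \eqref{eq:p2}.

\smallskip\noindent\textbf{Step 2.} Let $\omega_0$ be any admissible extension, of length $k$, produced by an instrument $\mathcal N$ on $X^k$. Arrange $\varphi^{\otimes k}$ as an array with $k$ rows and $n$ columns, and apply $\mathcal N$ to the $X$ systems of each column. Call the resulting extension $\xi$. Write $A_i^k$ and $Y_i^k$ for the systems in column $i$, $U_i=M_iC_i$ for its output, and $E_i$ for the environment of its Stinespring dilation.

The joint state of all the $A_i^k$, $U_i$ and $E_i$ is pure. By duality and strong subadditivity,
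\[
H(A^{nk}|U_1\dots U_n)=-H(A^{nk}|E_1\dots E_n)\ge-\sum_iH(A_i^k|E_i).
\]
Applying strong subadditivity to the other two entropies as well, we obtain
\[
J(\xi)\ge\sum_{i=1}^n\Big[kH(\rho_Y)-H(Y_i^k|U_i)-\lambda H(A_i^k|E_i)-\nu H(C_i|M_i)\Big].
\]
The $i$-th bracket is evaluated on the input $\mu_i^{\otimes k}$. On the input $\psi^{\otimes k}$ it would equal $J(\omega_0)$. Its last term depends only on the $X$ marginal, which is the same for both inputs. Lemma~\ref{lemm:cont} applies to the two middle terms. With $d:=\max\{d_X,d_Y\}$, it follows that
\begin{equation}\label{eq:xi}
J(\xi)\ge n\big(J(\omega_0)-2k\,g_d(\delta_p)\big).
\end{equation}

\smallskip\noindent\textbf{Step 3.} Take $N$ rows of length $n$. Independently, let each row carry $\omega$ with probability $p$ and $\varphi$ otherwise, and record these choices in the classical register. Collect the rows carrying $\varphi$ into groups of $k$, and turn each group into $\xi$. In the fewer than $k$ remaining rows, discard the $X$ systems; these rows contribute nonnegatively to $J$.

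The resulting extension is admissible, because $p\,\omega_{A^n}+(1-p)\sigma_p=\rho^{\otimes n}$. Its value of $J$ is therefore at most $nNj_0$. Dividing by $N$ and letting $N\to\infty$ gives
\[
nj_0\ge pJ(\omega)+\frac{1-p}kJ(\xi).
\]
Insert \eqref{eq:xi} and take the supremum over $k$ and $\omega_0$, on which $\delta_p$ does not depend. We get
\[
J(\omega)\le nj_0+\frac{2n\,g_d(\delta_p)}p .
\]
By \eqref{eq:p2}, the last term is $O(p\log(1/p))$ and vanishes as $p\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
For a state $\sigma$ on $A$, let $j(\sigma)$ be the supremum of $J(\omega)/n$ over all $n$ and all extensions of length $n$ with $\bar\omega=\sigma$. This function is finite and nonnegative. It is concave, by taking tensor powers and labelled mixtures. Lemma~\ref{lemm:corr} gives $j(\rho)=j_0$.

Since $\rho$ lies in the relative interior of the state space, $j$ has a supporting affine function there. That is, there is a Hermitian $h$ with $j(\sigma)\le\Tr[\sigma h]$ for all states $\sigma$, and with equality at $\rho$. Hence $J(\omega)\le n\Tr[\bar\omega h]=\Tr[\omega h_n]$ for every extension.

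From $j\ge0$ we get $h\ge0$. Data processing gives $\Theta(\lambda,\nu)\le2(1-\lambda)H(\rho)$, so $j_0\le2\log d_X$. Finally, $\|h\|\le\eta\Tr[\rho h]=\eta j_0\le L$.
\end{proof}

\end{document}
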